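\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\def\bC{\mathbb C}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\cL{\mathcal L}
\def\y{\mathbf y}
\def\one{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Moments of fixed and growing order of sample covariance matrices from tensor vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

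\begin{abstract}
We consider weighted sample covariance matrices generated by $m$ independent $k$-fold tensor products of $n$-dimensional vectors with i.i.d.\ centered entries of unit variance.
Yuan found an asymptotic formula for the expected moment of fixed order $p$, assuming that certain mixed moments vanish, that $n,k\to\infty$, and that $m/n^k\to c\in(0,\infty)$.
We remove these restrictions.
For entries with $2p$ moments, and under a moment bound on the weights, the formula holds whenever $n\ge2$ and $m,n^k\to\infty$. The only exception is $n=2$ with entries that are signs up to a phase.
Suppose next that the entries have all moments and non-constant modulus, that $k/n$ is bounded away from zero, and that $m=O(n^k)$.
Under moment bounds on the weights, the formula then holds uniformly for $p\le\varepsilon nk$. The order $nk$ is optimal for finitely valued entries, while Gaussian entries allow every $p$.
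If moreover the entries are sub-Gaussian, $n\to\infty$, $m/n^k\to c\in(0,\infty)$, and the weights are bounded away from zero and infinity, we find the order at which the almost sure formula breaks down, and prove that $\log\lambda_{\max}\sim k\sqrt{2(m_4-1)(\log n)/n}$, where $m_4$ is the fourth absolute moment of an entry.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\xi$ be a centered complex random variable with $\bE|\xi|^2=1$. Its law is fixed throughout, and we write $m_q=\bE|\xi|^q$, with $m_0=1$.
For $n\ge2$, let $\y=(\xi_1,\ldots,\xi_n)$ consist of independent copies of $\xi$, and let $\y_i^{(l)}$, $1\le i\le m$, $1\le l\le k$, be independent copies of $\y$.
Put $N=n^k$. Given nonnegative weights $\tau_1,\ldots,\tau_m$, not all zero, we study the $N\times N$ matrix
\begin{align} \label{eq:matrix}
 M=\sum_{i=1}^m\tau_iX_iX_i^*,\qquad
 X_i=N^{-1/2}\,\y_i^{(1)}\otimes\cdots\otimes\y_i^{(k)}.
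\end{align}
This is the normalized matrix denoted by $\widetilde M_{n,k,m}$ in \cite{Yuan2026}.

For $k=1$ the model goes back to Mar\v{c}enko and Pastur \cite{MP67}; see also \cite{Bai2010}.
For $k\ge2$ it describes a mixture of random product states of $k$ quantum systems of dimension $n$.
Ambainis, Harrow and Hastings \cite{AHH} treated spherical and Gaussian base vectors with fixed $k$. Their estimates allow the order of the moment to grow like a small power of $n$.
Lytova \cite{Lytova} obtained the limiting spectral distribution for $k=o(n)$.
Collins, Yao and Yuan \cite{CYY} computed the limiting moments when $k/n$ has a finite limit, and found that they depend on $m_4$ if the limit is positive. They also pointed to fixed $n$ and large $k$ as the regime of most interest for quantum systems.
Entries of modulus one, with $n\to\infty$ and arbitrary $k$, were studied by Yuan \cite{Yuan2024} and Yaskov \cite{Yaskov}.
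For a related model built from a single base vector, see Xie \cite{Xie}.

The closest work is Yuan \cite{Yuan2026}, where one formula covers all growth rates of $k$. To state it, set
\begin{align*}
 c_N=\frac mN,\qquad t_q=\frac1m\sum_{i=1}^m\tau_i^q,\qquad
 R=\frac{\|\y\|^2}{n},\qquad h(\theta)=\bE R^\theta\quad(\theta>0).
\end{align*}
Thus $H_n(d)=n^dh(d)=\bE\|\y\|^{2d}$ is the polynomial used in \cite{Yuan2026}. Define
\begin{align} \label{eq:F}
 F_p=\sum_{s=1}^pc_N^s\sum_{\alpha\in\cC_{s,p}^{(1)}}\ \prod_{a=1}^st_{d_a}h(d_a)^k.
\end{align}
The inner sum is over the canonical non-crossing sequences of length $p$ with $s$ values, and $d_a$ counts the occurrences of $a$ in $\alpha$; see Section \ref{sec:sequences}.
Theorem 1 of \cite{Yuan2026} states that
\begin{align} \label{eq:formula}
 \frac1N\bE\Tr M^p=F_p\,(1+o(1))
\end{align}
for each fixed $p$. Its hypotheses are that all $m_q$ are finite, that $\bE[\xi^a\overline\xi^{\,b}]=0$ whenever $|a-b|=1$, that $n,k\to\infty$ with $c_N\to c\in(0,\infty)$, and that every $t_q$ has a finite positive limit.

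Our first result determines when \eqref{eq:formula} holds for fixed $p$. By the \emph{exceptional case} we mean that $n=2$ and $\xi^2$ is almost surely constant, so that $\xi$ is a random sign times a fixed phase.

\begin{maintheorem} \label{Thm-fixed}
Fix an integer $p\ge1$ and $A\ge1$, and suppose that $m_{2p}<\infty$.
There are $C,\eta>0$, depending only on $p$, $A$ and the law of $\xi$, such that outside the exceptional case
\begin{align} \label{eq:fixed}
 \left|\frac{\bE\Tr M^p}{NF_p}-1\right|
 \le C\left(\frac1m+N^{-\eta}+\frac1ne^{-\eta k/n}\right)
\end{align}
for all $n\ge2$, $k,m\ge1$, and all weights with $t_p\le At_1^p$.
In the exceptional case, \eqref{eq:fixed} holds after the inner sum in \eqref{eq:F} is extended to all canonical sequences.
\end{maintheorem}

\begin{remark}
The right side of \eqref{eq:fixed} tends to zero whenever $m,N\to\infty$. Hence $n$ may be fixed, $c_N$ may tend to zero or infinity at any speed, and no condition on mixed moments is needed.
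The exception is genuine: if $p\ge4$ and $c_N\to c\in(0,\infty)$, the crossing sequences contribute at the leading order and \eqref{eq:formula} fails.
\end{remark}

Next we let $p$ grow. By \cite[Section 6]{Yuan2026}, the factors $h(d_a)^k$ affect the moments of fixed order exactly when $m_4>1$ and $k/n$ does not tend to zero. We work in this regime.

\begin{assumption} \label{A-dist}
All $m_q$ are finite, and $m_4>1$.
\end{assumption}

\begin{maintheorem} \label{Thm-growing}
Let Assumption \ref{A-dist} hold and fix $\delta>0$. Let $k,m\to\infty$ with $n\ge2$, $k\ge\delta n$, $c_N=O(1)$, and $t_q=O(t_1^q)$ for every fixed $q$.
\begin{enumerate}[(1)]
\item There is $\varepsilon>0$, depending only on $m_4$, such that
\begin{align*}
 \max_{1\le p\le\varepsilon nk}\left|\frac{\bE\Tr M^p}{NF_p}-1\right|\longrightarrow0.
\end{align*}
\item If $\xi$ is a standard real or complex Gaussian variable, the convergence is uniform over all $p\ge1$.
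\item If $\xi$ takes finitely many values and all weights are one, there is $K<\infty$, depending only on the law of $\xi$, such that $\bE\Tr M^p/(NF_p)\to\infty$ uniformly over $p\ge Knk$.
\end{enumerate}
\end{maintheorem}

It is also shown in \cite{Yuan2026} that \eqref{eq:formula} holds almost surely without the expectation, and that $(n/k)\log\lambda_{\max}(M)\to\infty$ when $m_4>1$ and $k/n\to\infty$. The optimal growth rate is left open there.
We find this rate, together with the range of the almost sure formula, under the following assumption. Write $\phi=\log h$.

\begin{assumption} \label{A-spec}
The parameters run through a sequence in which the pairs $(n,k)$ are distinct, $k\ge\delta n$ for some $\delta>0$, and $c_N\to c\in(0,\infty)$. All weights lie in a fixed interval $[\tau_-,\tau_+]\subset(0,\infty)$. Moreover, one of the following holds.
\begin{enumerate}
\item[(G)] $n\to\infty$ and $\bE e^{u|\xi|^2}<\infty$ for some $u>0$. In this case we set
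\begin{align*}
 p_*=\sqrt{\frac{2n\log n}{m_4-1}},\qquad \gamma=\sqrt{\frac{2(m_4-1)\log n}{n}}.
\end{align*}
\item[(F)] $n\ge2$ is fixed and $\bE[R\log R]<\log n$. In this case we set
\begin{align*}
 p_*=\sup\{\theta\ge1:\theta\phi'(\theta)-\phi(\theta)<\log n\}\in(1,\infty],\qquad
 \gamma=\inf_{\theta>0}\frac{\log n+\phi(\theta)}\theta.
\end{align*}
\end{enumerate}
\end{assumption}

Since $\bE[R\log R]\le\log\bE R^2$, the condition in (F) holds whenever $m_4<n^2-n+1$.

\begin{maintheorem} \label{Thm-spectrum}
Under Assumptions \ref{A-dist} and \ref{A-spec}, the following hold almost surely.
\begin{enumerate}[(1)]
\item $\log\lambda_{\max}(M)=(1+o(1))k\gamma$. If $p_*<\infty$, then also
\begin{align*}
 \lambda_{\max}(M)=(1+o(1))\max_{i\le m}\tau_i\|X_i\|^2.
\end{align*}
\item For every $\rho<1$, $\Tr M^p/(NF_p)\to1$ uniformly over the integers $1\le p\le\rho p_*$. If $p_*=\infty$, this is understood as convergence for each fixed $p$.
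\item Let $p_*<\infty$. Then $\log\Tr M^p=(1+o(1))pk\gamma$ uniformly over the integers $p\ge p_*$. For every $\rho>1$, $\Tr M^p/(NF_p)\to0$ uniformly over the integers $p\ge\rho p_*$.
\end{enumerate}
\end{maintheorem}

We do not establish \eqref{eq:formula} for growing $p$ when $k=o(n)$ or $m_4=1$.

The proofs start from the moment expansion of \cite{AHH,CYY,Yuan2026}, in which every sequence contributes the $k$th power of an expected trace.
In \cite{Yuan2026} the non-crossing traces are evaluated exactly, which uses the mixed moment condition. The crossing traces are bounded up to a constant $C_p$, which requires $n$ to be large in terms of $p$.
We use instead a bound with no loss in the constant, valid for every sequence and every $n$ (Proposition \ref{prop-key}).
Theorem \ref{Thm-fixed} comes from an analysis of its cases of equality, and Theorem \ref{Thm-growing} from summing it over all sequences.

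The method has several predecessors.
Writing a trace as a chain of contractions is in the spirit of Buchholz \cite{Buchholz}. For vectors of bounded norm, a bound of the type \eqref{eq:key-simple} appears in Hariri \cite[Lemmas 10 and 11]{Hariri}, and Boedihardjo \cite{Boedihardjo} has a sharp moment bound for sums of bounded positive matrices.
Complex interpolation over a simplex was used for trace inequalities by Tropp \cite[Appendix A]{Tropp2018}.
The transition at $p_*$ for the scalar sums $\sum_i\|X_i\|^{2p}$ is that of Derrida's random energy model \cite{Derrida}; see \cite{BBM,Kabluchko} for sums of random exponentials and products, and \cite{HuangHanin} for its appearance in another matrix model. Our arguments for these scalar sums are the standard ones.

The paper is organized as follows. Section \ref{sec:sequences} contains the estimates for a single sequence.
Theorems \ref{Thm-fixed} and \ref{Thm-growing} are proved in Sections \ref{sec:fixed} and \ref{sec:growing}.
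Section \ref{sec:variance} gives a variance bound with explicit constants, and Section \ref{sec:spectrum} proves Theorem \ref{Thm-spectrum}.

\section{Sequences and trace estimates} \label{sec:sequences}

In this section, we expand the moment over sequences and estimate each contribution.

\subsection{Sequences for moments}

We use the terminology of \cite{Yuan2026}. Write $[s]=\{1,\ldots,s\}$.
Let $\cC_{s,p}$ be the set of \emph{canonical} sequences $\alpha=(\alpha_1,\ldots,\alpha_p)$ with set of values $[s]$, meaning that the values first appear in increasing order. These sequences correspond to the partitions of $[p]$ into $s$ blocks, of sizes $d_1,\ldots,d_s$.
A sequence is \emph{crossing} if it has a subsequence $a,b,a,b$ with $a\ne b$. The other sequences in $\cC_{s,p}$ form $\cC_{s,p}^{(1)}$.
A value $a$ is \emph{repeated} if $d_a\ge2$.

Let $\y_1,\y_2,\ldots$ be independent copies of $\y$, and put
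\begin{align*}
 S(\alpha)=\bE\Tr(\y_{\alpha_1}\y_{\alpha_1}^*\cdots\y_{\alpha_p}\y_{\alpha_p}^*),\qquad
 U(\alpha)=n^{s-1-p}S(\alpha).
\end{align*}
Both quantities are invariant under cyclic shifts and relabeling. Since $\bE\y\y^*=I$, they are also unchanged when $s\ge2$ and a value that occurs once is deleted.
By the independence of the tensor factors,
\begin{align} \label{eq:expansion}
 \frac1N\bE\Tr M^p=\sum_{s=1}^pc_N^s\sum_{\alpha\in\cC_{s,p}}T(\alpha)U(\alpha)^k,
 \qquad T(\alpha)=\frac1{m^s}\sum_{\varphi}\prod_{a=1}^s\tau_{\varphi(a)}^{d_a},
\end{align}
where $\varphi$ runs over the injective maps from $[s]$ to $[m]$. H\"older's inequality gives
\begin{align} \label{eq:T}
 0\le T(\alpha)\le\prod_{a=1}^st_{d_a}\le t_p.
\end{align}

Write $\y_a\y_a^*=nR_aP_a$, where $R_a=\|\y_a\|^2/n$, $P_a=u_au_a^*$, and $u_a=\y_a/\|\y_a\|$. We set $u_a=0$ if $\y_a=0$. Define
\begin{align*}
 B_j=\bE[R^{j-1}\y\y^*],\qquad\beta_j=\|B_j\|,
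\end{align*}
where the norm is the operator norm. Then $B_1=I$, and all diagonal entries of $B_j$ equal $h(j)$.
Let $\xi'$ be the product of $\xi$ and an independent uniform phase, and let $S'$ and $U'$ be the quantities defined with $\xi'$ in place of $\xi$. This change does not affect $h$, and it replaces $B_j$ by $h(j)I$.

The next lemma is a form of \cite[Corollary 3.4]{Yuan2026}.

\begin{lemma} \label{lem-exact}
For $\alpha\in\cC_{s,p}^{(1)}$ we have $U'(\alpha)=\prod_ah(d_a)$. If $|\xi|=1$ almost surely, then also $U(\alpha)=1$.
\end{lemma}

\begin{proof}
In both situations $B_j=h(j)I$. The case $s=1$ is immediate. If $s\ge2$, a non-crossing sequence has a value $a$ whose positions are consecutive. Integrating over $\y_a$ deletes these positions and produces the factor $h(d_a)$. The remaining sequence is non-crossing, and we conclude by induction.
\end{proof}

\subsection{A bound for every sequence}

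\begin{lemma} \label{lem-sweep}
Let $(P_a,f_a)$ be finitely many independent pairs, where $P_a$ is a random orthogonal projection and $f_a$ is an integrable complex random variable.
Let $Q$ be a product whose factors are the $P_a$, each occurring at least once, and deterministic matrices of norm at most one. Then
\begin{align*}
 \Big\|\bE\Big[Q\prod_af_a\Big]\Big\|\le\prod_a\big\|\bE[|f_a|P_a]\big\|.
\end{align*}
\end{lemma}

\begin{proof}
Since $P_a=P_a^2$, we may assume that each $P_a$ occurs at least twice. Choose a measurable $g_a$ with $g_a^2=f_a$, and let $\bE_a$ denote integration over the $a$th pair.
Start with a deterministic vector $v$, and apply the factors of $Q$ from right to left, with two modifications.
At the first visit to $P_a$, map the current random vector $V$ to $g_aP_aV$. At the last visit, map it to $\bE_a[g_aP_aV]$.
By Fubini's theorem, the final vector is $\bE[Q\prod_af_a]v$.

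We follow the norm $(\bE\|V\|^2)^{1/2}$. At the first visit, $V$ does not depend on the $a$th pair, so
\begin{align*}
 \bE_a\|g_aP_aV\|^2=V^*\bE[|f_a|P_a]V.
\end{align*}
Hence this step has norm at most $\|\bE[|f_a|P_a]\|^{1/2}$.
The last visit is the adjoint of a map of the same form, with $\overline{g_a}$ in place of $g_a$, so it obeys the same bound. All other steps are contractions.
\end{proof}

We call the procedure in this proof the \emph{sweep} from $v$.
The next proposition does not use the independence of the coordinates of $\y$.

\begin{proposition} \label{prop-key}
Let $\y$ be any random vector in $\bC^n$ with $\bE\|\y\|^{2p}<\infty$, and define $h$, $\beta_j$ and $U$ as above. For $\alpha\in\cC_{s,p}$ and integers $1\le j_a\le d_a$,
\begin{align} \label{eq:key}
 |U(\alpha)|\le\max_{r\in[s]}\ h\Big(p-\sum_{a\ne r}j_a\Big)\prod_{a\ne r}\beta_{j_a}.
\end{align}
In particular, if $\|\bE\y\y^*\|\le1$, then
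\begin{align} \label{eq:key-simple}
 |U(\alpha)|\le h(p-s+1).
\end{align}
\end{proposition}

\begin{proof}
Consider the simplex $\Sigma=\{x\in\mathbb R^s:x_a\ge j_a,\ \sum_ax_a=p\}$. For $z\in\bC^s$ with $\operatorname{Re}z\in\Sigma$, put
\begin{align} \label{eq:G}
 G(z)=n^{s-1}\bE\Big[\Tr(P_{\alpha_1}\cdots P_{\alpha_p})\prod_{a=1}^sR_a^{z_a}\Big],
\end{align}
where $0^{z_a}=0$. Then $U(\alpha)=G(d_1,\ldots,d_s)$. We show that the right side of \eqref{eq:key} bounds $|G(z)|$ for all these $z$.

Suppose first that $\operatorname{Re}z$ is a vertex of $\Sigma$, so that $\operatorname{Re}z_a=j_a$ for all $a$ other than some $r$.
After a cyclic shift, the trace equals $u_r^*Qu_r$, where $Q$ is the product of the other $p-1$ projections.
Condition on $\y_r$ and apply Lemma \ref{lem-sweep} with $f_a=nR_a^{z_a}$, $a\ne r$. Since $\bE[|f_a|P_a]=B_{j_a}$, we get
$|G(z)|\le h(\operatorname{Re}z_r)\prod_{a\ne r}\beta_{j_a}$.

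For $x,x'\in\Sigma$ and $w\in\mathbb R^s$, the function $\zeta\mapsto G(x+\zeta(x'-x)+\mathrm iw)$ is bounded and continuous on the strip $0\le\operatorname{Re}\zeta\le1$, and holomorphic inside it.
By the three lines theorem, the set of $x\in\Sigma$ at which the desired bound holds for all imaginary parts is convex. It contains the vertices, so it equals $\Sigma$.
Taking all $j_a=1$ gives \eqref{eq:key-simple}.
\end{proof}

\subsection{The cases of equality}

We return to i.i.d.\ entries, with $m_{2p}<\infty$. If at most one value is repeated, then $U(\alpha)=h(p-s+1)$.
Since $U(\alpha)$ is raised to the power $k$, the behavior for fixed $n$ is decided by which other sequences attain equality in \eqref{eq:key-simple}.

\begin{lemma} \label{lem-strict}
Suppose that $|\xi|$ is not constant and $n\ge2$. If $\alpha\in\cC_{s,p}$ has at least two repeated values, then $|U(\alpha)|<h(p-s+1)$.
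\end{lemma}

\begin{proof}
Deleting the values that occur once changes neither $U(\alpha)$ nor $p-s$. Thus we may assume that $s\ge2$ and all $d_a\ge2$. After a shift and relabeling, we may also assume that $\alpha_1=1$ and $\alpha_p=b\ne1$.

Take all $j_a=1$ in \eqref{eq:G}. On the domain $\{\sum_az_a=p,\ \operatorname{Re}z_a>1\}$, the function $G$ is holomorphic in $s-1$ variables and bounded by $h(p-s+1)$. This domain contains $d=(d_1,\ldots,d_s)$.
Suppose that $|G(d)|=h(p-s+1)$. By the maximum principle, $G$ is constant there.
Average $G(d+\mathrm iw)$ over independent centered Gaussian $w_2,\ldots,w_s$, with $w_1=-w_2-\cdots-w_s$, and let their variance tend to infinity. Dominated convergence yields
\begin{align*}
 U(\alpha)=\bE\Big[R_1^{p-s+1}\,u_1^*P_{\alpha_2}\cdots P_{\alpha_p}u_1\prod_{a=2}^sf_a\Big],
 \qquad f_a=nR_a\one_{\{R_a=R_1\}}.
\end{align*}
Condition on $\y_1\ne0$ and sweep from $u_1$. All steps are contractions, and after the first one the squared norm is $1-\chi(\y_1)$, where
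\begin{align*}
 \chi(\y_1)=\bE_b\big[|\y_b^*u_1|^2\one_{\{R_b\ne R_1\}}\big].
\end{align*}
Hence $|U(\alpha)|\le\bE[R_1^{p-s+1}(1-\chi(\y_1))^{1/2}]$.

Choose $x,x'$ in the support of $\xi$ with $|x|>|x'|$. The vectors $(x,\ldots,x)$ and $(x,\ldots,x,x')$ have different norms and are not orthogonal, and both properties persist under small perturbations.
Therefore $\chi(\y_1)>0$ with positive probability. This gives $|U(\alpha)|<h(p-s+1)$, a contradiction.
\end{proof}

\begin{lemma} \label{lem-unit}
Suppose that $|\xi|=1$ almost surely. Every crossing sequence satisfies
\begin{align*}
 |U(\alpha)|^2\le\rho_n:=\frac{1+(n-1)(2+|\bE\xi^2|^4)}{n^2}.
\end{align*}
We have $\rho_n\le3/n$, and $\rho_n<1$ outside the exceptional case. In the exceptional case, $U(\alpha)=1$ for every sequence.
\end{lemma}

\begin{proof}
Now $U(\alpha)=n^{s-1}\bE\Tr(P_{\alpha_1}\cdots P_{\alpha_p})$.
As in \cite{AHH}, we repeatedly delete values that occur once and merge equal cyclic neighbors. These operations preserve both $U$ and the crossing property. Thus we may assume that every value is repeated and that cyclic neighbors are different.

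Condition on $\y_1$, and sweep $P_{\alpha_2}\cdots P_{\alpha_p}$ from $u_1$ with $f_a=n$. All steps are contractions.
List the values in the order of the sweep as $a_0=1$, $a_1=\alpha_p$, $a_2=\alpha_{p-1}$, and so on.
Let $\ell$ be minimal such that $a_{\ell+1}=a_j$ for some $j\le\ell$. Then $j<\ell$, and the first $\ell$ steps are first visits.
The next step is unchanged if it is preceded by $P_{a_j}$. Stopping after this projection and using the Cauchy--Schwarz inequality in $\y_1$, we obtain
\begin{align*}
 |U(\alpha)|^2\le\bE\Big[|u_{a_j}^*u_{a_\ell}|^2\prod_{i=0}^{\ell-1}n|u_{a_{i+1}}^*u_{a_i}|^2\Big]
 =\bE\Tr\big(P_1\Phi^{\ell-j}(P_1)\big),
\end{align*}
where $\Phi(B)=n\bE[P_2\Tr(P_2B)]$ for deterministic $B$. For the equality, we integrated successively over $u_{a_0},\ldots,u_{a_{j-1}}$, each of which gives the factor one.

The map $\Phi$ is self-adjoint for the Hilbert--Schmidt inner product, and
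\begin{align*}
 0\le\Tr(B^*\Phi(B))=n\bE|u_2^*Bu_2|^2\le n\bE\|Bu_2\|^2=\Tr(B^*B).
\end{align*}
Hence $\Phi^{\ell-j}\le\Phi$, and $|U(\alpha)|^2\le n^{-3}\bE|\y_1^*\y_2|^4$.
Expanding the fourth moment of this sum of independent variables gives $\bE|\y_1^*\y_2|^4=n+n(n-1)(2+|\bE\xi^2|^4)$, which proves the bound.

We have $\rho_n\le(3n-2)/n^2$, which is less than one for $n\ge3$. Also, $\rho_2=1$ only if $|\bE\xi^2|=1$, which is the exceptional case. There each $P_a$ is uniform on two mutually orthogonal projections, so the expected trace is $2^{1-s}$.
\end{proof}

\subsection{Graph estimates for large $n$}

The first assertion below is the usual vertex count; see \cite{Bai2010,CYY}. The second replaces the mixed moment condition.

\begin{lemma} \label{lem-graph}
Fix $p$, suppose that $m_{2p}<\infty$, and let $\alpha\in\cC_{s,p}$. If $\alpha$ is crossing, then $U(\alpha)=O(n^{-1})$. Otherwise,
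$U(\alpha)=\prod_ah(d_a)+O(n^{-2})$.
\end{lemma}

\begin{proof}
With $\alpha_{p+1}=\alpha_1$, we have
\begin{align*}
 S(\alpha)=\sum_{i_1,\ldots,i_p=1}^n\bE\prod_{t=1}^p\overline{(\y_{\alpha_t})_{i_t}}(\y_{\alpha_{t+1}})_{i_t}.
\end{align*}
A term with $r$ distinct indices defines the closed walk $\alpha_1,i_1,\alpha_2,\ldots,i_p,\alpha_1$ on a connected simple bipartite graph with $r+s$ vertices.
The term vanishes unless each edge is traversed at least twice, in which case there are at most $p$ edges and $r+s\le p+1$. The terms with a given $r$ contribute $O(n^r)$.

If $r+s=p+1$, the graph is a tree and each edge is traversed exactly twice. A subsequence $a,b,a,b$ would force four traversals of the path from $a$ to $b$. Hence a crossing sequence has $r\le p-s$, and $U(\alpha)=O(n^{-1})$.

Now let $\alpha$ be non-crossing. The difference $S(\alpha)-S'(\alpha)$ consists of the terms in which some edge is traversed unequally often in its two directions.
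The net numbers of traversals then form a nonzero circulation. Thus the graph contains a cycle, and $r+s\le p$.
If $r+s=p$, there is exactly one cycle, and each edge is traversed exactly twice. The circulation is supported on this cycle, so the walk goes around it twice in the same direction.
The cycle contains two different values of $\alpha$, which would make $\alpha$ crossing.
Therefore $r\le p-s-1$, and $U(\alpha)-U'(\alpha)=O(n^{-2})$. Lemma \ref{lem-exact} finishes the proof.
\end{proof}

\section{Moment calculation for fixed order} \label{sec:fixed}

In this section, we combine the preceding estimates. The comparison is made separately for each $s$, which is why $c_N$ can be arbitrary.

\begin{proof}[Proof of Theorem \ref{Thm-fixed}]
For $\alpha\in\cC_{s,p}$, set $\sigma=U(\alpha)/h(p-s+1)$. Set $\sigma_0=U'(\alpha)/h(p-s+1)$ if $\alpha$ is non-crossing, and $\sigma_0=0$ otherwise. By \eqref{eq:key-simple}, both numbers have modulus at most one.

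\medskip\noindent\textbf{Step 1.} We show that, outside the exceptional case,
\begin{align} \label{eq:sigma}
 |\sigma^k-\sigma_0^k|\le C\big(N^{-\eta}+n^{-1}e^{-\eta k/n}\big).
\end{align}
If at most one value is repeated, then $\sigma=\sigma_0=1$. So we assume that two values are repeated. In particular, $p\ge4$ and $m_4<\infty$.

If $m_4=1$, then $|\xi|=1$. For non-crossing $\alpha$, Lemma \ref{lem-exact} gives $\sigma=\sigma_0$. For crossing $\alpha$, Lemma \ref{lem-unit} gives $|\sigma|\le n^{-\eta}$ with one $\eta>0$ for all admissible $n$.

Let $m_4>1$. For any fixed $n_1$ and $2\le n\le n_1$, Lemma \ref{lem-strict} applied to $\xi$ and $\xi'$ gives $|\sigma|,\sigma_0\le n^{-\eta}$ for some $\eta>0$. It remains to treat large $n$.
If $\alpha$ is crossing, Lemma \ref{lem-graph} gives $|\sigma|\le n^{-1/2}$.
If $\alpha$ is non-crossing, the same lemma gives $\sigma-\sigma_0=O(n^{-2})$.
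In the expansion of $\bE R^d$, the terms with $d$ or $d-1$ distinct indices show that
\begin{align*}
 \log h(d)=\frac{m_4-1}n\binom d2+O(n^{-2}),\qquad 1\le d\le p.
\end{align*}
Moreover,
\begin{align*}
 \binom{p-s+1}2-\sum_a\binom{d_a}2=\sum_{a<b}(d_a-1)(d_b-1)\ge1.
\end{align*}
Hence $|\sigma|,\sigma_0\le e^{-(m_4-1)/(2n)}$ for large $n$, and
\begin{align*}
 |\sigma^k-\sigma_0^k|\le\frac{Ck}{n^2}e^{-(m_4-1)(k-1)/(2n)}\le\frac{C'}ne^{-(m_4-1)k/(4n)}.
\end{align*}
This proves \eqref{eq:sigma}.

\medskip\noindent\textbf{Step 2.} By homogeneity, we may assume that $t_1=1$. Then $1\le t_q\le A$ for $1\le q\le p$.
A map that is not injective agrees on some pair $a<b$, so
\begin{align*}
 0\le\prod_at_{d_a}-T(\alpha)\le\frac1m\sum_{a<b}t_{d_a+d_b}\prod_{e\ne a,b}t_{d_e}\le\frac Cm.
\end{align*}
By \eqref{eq:F}, \eqref{eq:expansion} and Lemma \ref{lem-exact},
\begin{align*}
 \Big|\frac1N\bE\Tr M^p-F_p\Big|
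 \le C\sum_{s=1}^pc_N^sh(p-s+1)^k\sum_{\alpha\in\cC_{s,p}}\Big(\frac1m+|\sigma^k-\sigma_0^k|\Big).
\end{align*}
The non-crossing sequence $(1,\ldots,1,2,3,\ldots,s)$ shows that $F_p\ge c_N^sh(p-s+1)^k$ for each $s$. Thus \eqref{eq:fixed} follows from \eqref{eq:sigma}.
In the exceptional case, $\sigma=1$ for all $\alpha$, and Step 2 applies with $\sigma_0=1$ for all $\alpha$.
\end{proof}

\section{Moment calculation for growing order} \label{sec:growing}

In this section, we let Assumption \ref{A-dist} hold and compare both sides of \eqref{eq:formula} with the contribution of the constant sequence. Put
\begin{align*}
 W_i=\|X_i\|^2,\qquad \kappa_p=c_Nt_ph(p)^k=\frac1N\sum_i\bE(\tau_iW_i)^p,\qquad \nu_q=h(q)^{k/q}.
\end{align*}
The number $\nu_q$ is the $L^q$ norm of $W_1$. It is nondecreasing in $q$, and $\nu_1=1$.
The matrix $M$ has the same nonzero eigenvalues as the Gram matrix of the vectors $\sqrt{\tau_i}X_i$. Jensen's inequality for the diagonal entries of this Gram matrix gives
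\begin{align} \label{eq:diag}
 \Tr M^p\ge\sum_i(\tau_iW_i)^p.
\end{align}

\begin{proposition} \label{prop-sum}
For $p\ge2$, define
\begin{align*}
 \omega(d)=\min_{1\le j\le d}\beta_j^k\nu_p^{-j},\qquad
 \cE_p=\sum_{1\le d\le p/2}\binom pd\omega(d).
\end{align*}
Then both $N^{-1}\bE\Tr M^p$ and $F_p$ lie in $[\kappa_p,\kappa_p\exp(c_N\cE_p)]$.
\end{proposition}

\begin{proof}
The lower bounds follow from \eqref{eq:diag} and \eqref{eq:F}.
In \eqref{eq:key}, choose $j_a$ to attain $\omega(d_a)$. Since $h(q)^k\le\nu_p^q$ for $q\le p$,
\begin{align*}
 |U(\alpha)|^k\le h(p)^k\max_r\prod_{a\ne r}\omega(d_a).
\end{align*}
As $\omega$ is nonincreasing, the maximum is attained when $d_r$ is largest.
Choose a largest block in each partition of $[p]$. The partition is determined by the family of its other blocks, and each of them has size at most $p/2$. By \eqref{eq:expansion} and \eqref{eq:T},
\begin{align*}
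 \frac{\bE\Tr M^p}{N\kappa_p}\le\prod_{V\subset[p],\ 1\le|V|\le p/2}\big(1+c_N\omega(|V|)\big)\le\exp(c_N\cE_p).
\end{align*}
The same bound holds for $|U'(\alpha)|^k$, because $h(j)\le\beta_j$. By Lemma \ref{lem-exact}, the argument therefore applies to $F_p$.
\end{proof}

To estimate $\cE_p$, we need lower bounds on the growth of $\nu_q$ that do not depend on the tails of $\xi$.

\begin{lemma} \label{lem-growth}
There are $\mu>0$, depending only on $m_4$, and an absolute constant $n_0$ such that the following hold for positive integers $p,d,j$.
\begin{enumerate}[(1)]
\item $\nu_p\ge\exp(\mu k\min\{p/n,1\})$ for $p\ge2$.
\item $(\nu_d/\nu_p)^d\le\exp(-\mu k\min\{d,n\})$ if $n\ge n_0$, $p\ge2n$ and $d\le p/2$.
\item $\beta_1=1$, $\beta_j\le nh(j)$, and $\beta_j\le e^{C_j/n}$, where $C_j$ depends only on $j$ and the law of $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Throw $q$ balls independently and uniformly into $n$ boxes, and let $\ell_1,\ldots,\ell_n$ be the occupation numbers. Expanding $R^q$ gives
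\begin{align} \label{eq:balls}
 h(q)=\bE\prod_{i=1}^nm_{2\ell_i}.
\end{align}
By the log-convexity of moments, $m_{2(i+j)}/(m_{2i}m_{2j})$ is nondecreasing in $i,j\ge1$. Hence
\begin{align} \label{eq:super}
 m_{2(i+j)}\ge m_4m_{2i}m_{2j},\qquad m_{2j}\ge m_4^{j-1},\qquad i,j\ge1.
\end{align}

(1) The sum $\sum_i(\ell_i-1)_+$ counts the balls that fall into an occupied box. The ball number $j+1$ does so with probability $1-(1-1/n)^j\ge j/(n+j)$. By \eqref{eq:balls}, \eqref{eq:super} and Jensen's inequality,
\begin{align*}
 \frac{\log h(p)}p\ge\frac{p-1}{2(n+p)}\log m_4\ge\frac{\log m_4}8\min\{p/n,1\}.
\end{align*}

(2) We first prove that
\begin{align} \label{eq:doubling}
 h(2n)\ge e^{2\mu n}h(n)^2,\qquad n\ge n_0.
\end{align}
Let $\mathbb Q$ be the law of the occupation numbers of $n$ balls, reweighted by $\prod_im_{2\ell_i}/h(n)$. Let $O$ be the set of occupied boxes, and put $r=\lfloor n/4\rfloor$.

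Suppose that $\mathbb Q(|O|>r)\ge1/2$. By symmetry, each box is occupied with probability at least $1/8$. For an independent copy $O'$, the mean of $|O\cap O'|$ is then at least $n/64$.
Dividing $2n$ balls into two equal groups and using \eqref{eq:super}, we get
\begin{align*}
 \frac{h(2n)}{h(n)^2}\ge\bE_{\mathbb Q\otimes\mathbb Q}\,m_4^{|O\cap O'|}\ge m_4^{n/64}.
\end{align*}

Otherwise $\mathbb Q(|O|\le r)>1/2$. Recall that $H_r(q)=\bE(|\xi_1|^2+\cdots+|\xi_r|^2)^q$. A union bound over the sets of $r$ boxes gives $H_n(n)\le2\binom nrH_r(n)$.
On the other hand, two disjoint sets of $r$ coordinates and the middle term of the binomial formula give $H_n(2n)\ge\binom{2n}nH_r(n)^2$.
Since $\binom nr\le2^{0.82n}$ and $\binom{2n}n\ge4^n/(2n+1)$,
\begin{align*}
 \frac{h(2n)}{h(n)^2}=\frac{H_n(2n)}{H_n(n)^2}\ge\frac{2^{0.36n}}{8n+4}\ge e^{n/5}
\end{align*}
for large $n$. Thus \eqref{eq:doubling} and part (1) hold with $\mu=\min\{(\log m_4)/128,1/10\}$.

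If $d\le n$, then $\nu_d/\nu_p\le\nu_n/\nu_{2n}\le e^{-\mu k}$.
If $n\le d\le p/2$, then $(\nu_d/\nu_p)^d\le(h(d)^2/h(2d))^{k/2}\le e^{-\mu nk}$, because $h(2\theta)/h(\theta)^2$ is nondecreasing by log-convexity.

(3) We have $\beta_j\le\Tr B_j=nh(j)$. For fixed $j$, the diagonal entries of $B_j$ are $1+O(n^{-1})$.
In the expansion of $\bE[R^{j-1}\xi_1\overline{\xi_2}]$, a monomial of $R^{j-1}$ contributes only if it contains both $|\xi_1|^2$ and $|\xi_2|^2$. Hence the off-diagonal entries are $O(n^{-2})$.
Bounding the norm by the largest absolute row sum gives the last assertion.
\end{proof}

We can now give the quantitative estimate behind Theorem \ref{Thm-growing}. It has no hypothesis on $m$ or on the weights.

\begin{theorem} \label{thm-quant}
Under Assumption \ref{A-dist}, there are $\varepsilon,\eta>0$, depending only on $m_4$, such that
\begin{align*}
 \cE_p\le C\exp(-\eta k\min\{p/n,1\})\qquad\text{if }k\ge\delta n\text{ and }2\le p\le\varepsilon nk.
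\end{align*}
Here $C$ depends only on $\delta$ and the law of $\xi$. In this range, therefore,
\begin{align} \label{eq:quant}
 \Big|\log\frac{\bE\Tr M^p}{NF_p}\Big|\le Cc_N\exp(-\eta k\min\{p/n,1\}).
\end{align}
\end{theorem}

\begin{proof}
Increase $n_0$, depending on $\mu$, so that $d_0:=2\mu^{-1}\log n\le n$ for $n\ge n_0$. Take $\varepsilon=\mu/(4n_0)$ and $\eta=\mu/4$.

\medskip\noindent\textbf{Step 1.} Let $p\le2n$ and put $x=\mu kp/(2n)$. Then $\omega(d)\le1/\nu_p\le e^{-x}$ for every $d$, and $p\le2x/(\mu\delta)$.
Fix an integer $j\ge\max\{2,8/(\mu\delta)\}$, so that $2^p\le e^{jx/4}$. Put $p_0=4C_j/(j\mu)$.
If $p\ge p_0$, then $\omega(d)\le e^{C_jk/n-jx}\le e^{-jx/2}$ for $d\ge j$. Hence
\begin{align*}
 \cE_p\le p^je^{-x}+e^{-jx/4}\le Ce^{-x/2}.
\end{align*}
If $p<p_0$, then $\cE_p\le2^{p_0}e^{-x}$.

\medskip\noindent\textbf{Step 2.} Let $2n<p\le\varepsilon nk$. Now $\omega(d)\le e^{-\mu k}$ for every $d$. If $n<n_0$, then $\cE_p\le2^pe^{-\mu k}\le e^{-\mu k/2}$.
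If $n\ge n_0$ and $d\ge d_0$, Lemma \ref{lem-growth} and $N=e^{\mu kd_0/2}$ give
\begin{align*}
 \omega(d)\le N(\nu_d/\nu_p)^d\le\exp(-\mu k\min\{d,n\}/2).
\end{align*}
Splitting the sum at $d_0$ and at $n$, we obtain
\begin{align*}
 \cE_p\le(p+1)^{d_0}e^{-\mu k}+\sum_{d\ge1}\big(pe^{-\mu k/2}\big)^d+2^pe^{-\mu nk/2}.
\end{align*}
Since $n\le k/\delta$, both $d_0$ and $\log p$ are $O(\log k)$. Also $p\le\mu nk/4$. Thus the right side is at most $e^{-\mu k/4}$ for all large $k$.
The finitely many remaining triples $(n,k,p)$ are absorbed in $C$. Finally, \eqref{eq:quant} follows from Proposition \ref{prop-sum}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm-growing}]
(1) Fix $p_1\ge2$. For $p_1\le p\le\varepsilon nk$, the right side of \eqref{eq:quant} is $O(e^{-\eta\min\{\delta p_1,k\}})$. The orders $p<p_1$ are covered by Theorem \ref{Thm-fixed}. Let first $k,m\to\infty$, and then $p_1\to\infty$.

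(2) By part (1) and Proposition \ref{prop-sum}, it suffices to show that $\sup_{p\ge2n}\cE_p\to0$.
For Gaussian entries, $h(q)=\prod_{j=0}^{q-1}(1+vj/n)$ with $v=m_4-1\in\{1,2\}$. For integers $q\ge n$,
\begin{align*}
 \frac{h(2q)}{h(q)^2}=\prod_{j=0}^{q-1}\Big(1+\frac{vq}{n+vj}\Big)\ge(3/2)^q,
\end{align*}
so $\nu_{2q}/\nu_q\ge(3/2)^{k/2}$. For $d\le p/2$, put $r=p/\max\{d,n\}\ge2$. Iterating the last bound gives
\begin{align*}
 \nu_p\ge\nu_p/\nu_d\ge(3/2)^{k\lfloor\log_2r\rfloor/2}\ge r^{k/8}.
\end{align*}
Let $d_1=16\log_2n$. Then $\omega(d)\le r^{-k/8}$ for every $d$, and $\omega(d)\le Nr^{-kd/8}\le r^{-kd/16}$ for $d\ge d_1$. Also, $\binom pd\le(ep/d)^d\le(enr)^d$.
For large $k$, the resulting powers of $r$ are negative, and we may replace $r$ by $2$. Hence
\begin{align*}
 \cE_p\le d_1(2en)^{d_1}2^{-k/8}+\sum_{d\ge1}\big(2en\,2^{-k/16}\big)^d.
\end{align*}
This bound does not depend on $p$, and it tends to zero because $n\le k/\delta$.

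(3) Let $B>1$ be the largest value of $|\xi|^2$, and let $q>0$ be the probability of one value of $\xi$ that attains it.
Since $h(d)\le B^{d-1}$ and there are at most $4^p$ canonical non-crossing sequences, $F_p\le4^pB^{kp}$ as soon as $c_N\le B^k$.
With probability at least $q^{5nk}$, the vectors $X_1,\ldots,X_5$ coincide and have squared norm $B^k$. On this event, $\lambda_{\max}(M)\ge5B^k$. As $N\le e^{nk}$,
\begin{align*}
 \frac{\bE\Tr M^p}{NF_p}\ge(q^5/e)^{nk}(5/4)^p.
\end{align*}
Any $K$ with $(5/4)^K>e/q^5$ has the required property.
\end{proof}

\section{Variance calculation} \label{sec:variance}

In this section, we apply Proposition \ref{prop-key} to products of two traces. Theorem 2 of \cite{Yuan2026} bounds the variance below by $(C_p/n)^k$, for large $n$ and an unspecified $C_p$. For growing $p$ we need an explicit bound.

\begin{proposition} \label{prop-var}
If $m_{4p}<\infty$, then for all $n,k,m$ and all weights,
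\begin{align*}
 \Var\Big(\frac1N\Tr M^p\Big)\le2\big(2p\max\{1,c_N\}\big)^{2p}\,t_{2p}\Big(\frac{h(2p)}n\Big)^k.
\end{align*}
\end{proposition}

\begin{proof}
For $\alpha\in[m]^p$, let $\Gamma_\alpha=\Tr(\y_{\alpha_1}\y_{\alpha_1}^*\cdots\y_{\alpha_p}\y_{\alpha_p}^*)$. Since $\Tr M^p$ is real,
\begin{align*}
 \Var(\Tr M^p)=N^{-2p}\sum_{\alpha,\alpha'\in[m]^p}\Big(\prod_{t=1}^p\tau_{\alpha_t}\tau_{\alpha'_t}\Big)
 \Big\{\big(\bE[\Gamma_\alpha\Gamma_{\alpha'}]\big)^k-\big(\bE\Gamma_\alpha\,\bE\Gamma_{\alpha'}\big)^k\Big\}.
\end{align*}
Only pairs with a common value contribute. Suppose that $\alpha$ and $\alpha'$ have $s_1$ and $s_2$ values, and $s\le s_1+s_2-1$ values together.
Using the identity $\Tr(\y\y^*Q)\Tr(\y\y^*Q')=\Tr(\y\y^*Q\y\y^*Q')$ at a common value, we write $\Gamma_\alpha\Gamma_{\alpha'}$ as a single trace of length $2p$ with $s$ values. By \eqref{eq:key-simple},
\begin{align*}
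 |\bE[\Gamma_\alpha\Gamma_{\alpha'}]|&\le H_n(2p-s+1),\\
 |\bE\Gamma_\alpha\,\bE\Gamma_{\alpha'}|&\le H_n(p-s_1+1)H_n(p-s_2+1)\le H_n(2p-s+1).
\end{align*}
The last step uses H\"older's inequality and the fact that $h$ is nondecreasing on $[1,\infty)$.
By \eqref{eq:T}, each canonical sequence of length $2p$ with $s$ values therefore contributes at most $2Nc_N^st_{2p}h(2p)^k$ to $\Var(\Tr M^p)$. There are at most $(2p)^{2p}$ canonical sequences.
\end{proof}

\begin{corollary}
Fix $p$ and suppose that $m_{4p}<\infty$. Let $n\to\infty$, $k=k(n)\ge2$, $c_N\to c\in(0,\infty)$, and $t_{2p}=O(t_1^{2p})$. Then $\Tr M^p/(NF_p)\to1$ almost surely.
\end{corollary}

\begin{proof}
We have $F_p\ge(c_Nt_1)^p$ and $h(2p)\to1$. By Proposition \ref{prop-var}, the variance of the ratio is $O(n^{-2})$. Apply Theorem \ref{Thm-fixed}, Chebyshev's inequality and the Borel--Cantelli lemma.
\end{proof}

\section{Applications to the spectrum} \label{sec:spectrum}

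In this section, we prove Theorem \ref{Thm-spectrum}. Assumptions \ref{A-dist} and \ref{A-spec} are in force, and $\eta$ denotes a positive constant that may change from line to line.
We call an event \emph{negligible} if its probability is $O(e^{-\eta\sqrt k})$. This includes events of probability $O(N^{-\eta})$.
Each $k$ occurs with at most $k/\delta$ values of $n$. By the Borel--Cantelli lemma, a sequence of negligible events almost surely occurs only finitely often, for any coupling of the matrices.

\subsection{The largest column norm}

We treat the two cases together. Set
\begin{align*}
 b=p_*,\quad\psi(t)=t^2\quad\text{in case (G)},\qquad\qquad
 b=1,\quad\psi(t)=\frac{\phi(t)}{\log n}\quad\text{in case (F)}.
\end{align*}
Let $t_*=p_*/b$, $D=N^{1/b}$, and $g=\inf_{t>0}(1+\psi(t))/t$. Then $k\gamma=g\log D$. Since $k\ge\delta n$,
\begin{align} \label{eq:scales}
 \log D\ge\eta\sqrt k,\qquad\log N=D^{o(1)},\qquad (Cb)^{Cb}=N^{o(1)}\quad\text{for every fixed }C.
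\end{align}
The function $\psi$ is smooth and strictly convex on $(0,\infty)$. In case (F), this holds because $R$ is not constant on $\{R>0\}$.
Hence $J(t)=t\psi'(t)-\psi(t)$ is strictly increasing, and $J(t)<1$ exactly when $t<t_*$.
The derivative of $(1+\psi(t))/t$ is $(J(t)-1)/t^2$. It follows that $\psi'(t)\uparrow g$ as $t\uparrow t_*$.
If $t_*<\infty$, the function $1+\psi(t)-gt$ vanishes at $t_*$ and is positive elsewhere.
Finally, $g>0$: we have $g=2$ in case (G), and $g\ge\psi'(1)>0$ in case (F).

Define $Z_i\in[-\infty,\infty)$ by $W_i=D^{Z_i}$.

\begin{lemma} \label{lem-max}
For every fixed $t>0$,
\begin{align} \label{eq:mgf}
 \bE N^{tZ_1}=h(tb)^k=N^{\psi(t)+o(1)}.
\end{align}
For every $\zeta>0$, we have $|\max_iZ_i-g|\le\zeta$ outside a negligible event.
\end{lemma}

\begin{proof}
In case (F), \eqref{eq:mgf} is the definition of $\psi$. In case (G), put $\theta=tb$ and
\begin{align*}
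 \Lambda(u)=\log\bE e^{u(|\xi|^2-1)}=(m_4-1)u^2/2+O(u^3).
\end{align*}
Then $n\Lambda(\theta/n)=t^2\log n+o(1)$, and
$h(\theta)=e^{n\Lambda(\theta/n)}\widetilde\bE[R^\theta e^{-\theta(R-1)}]$,
where $\widetilde\bE$ has density proportional to $e^{\theta(R-1)}$.
Under this measure, the $|\xi_i|^2$ are i.i.d.\ with mean $1+O(\theta/n)$ and bounded variance. Thus $\theta\widetilde\bE(R-1)^2=O(\theta^3/n^2+\theta/n)\to0$.
The variable $R^\theta e^{-\theta(R-1)}$ lies in $[0,1]$ and therefore has mean tending to one. This proves \eqref{eq:mgf}.

By Markov's inequality, for fixed $x$ and $t>0$,
\begin{align} \label{eq:count}
 m\bP(Z_1\ge x)\le N^{1+\psi(t)-tx+o(1)}.
\end{align}
For $x=g+\zeta$, a suitable $t$ makes the exponent negative. This gives the upper bound.

For the lower bound, choose $t<t_*$ and $\zeta'>0$ with $\psi'(t)-\zeta'\ge g-\zeta$ and $J(t)+t\zeta'<1$.
Under the measure with density proportional to $N^{tZ_1}$, the mean of $N^{uZ_1}$ is $N^{\psi(t+u)-\psi(t)+o(1)}$ for fixed $|u|<t$.
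Markov's inequality with small $u$ of both signs shows that $|Z_1-\psi'(t)|\le\zeta'$ with probability tending to one under this measure. Returning to the original measure, we get
\begin{align*}
 \bP(Z_1\ge g-\zeta)\ge N^{-J(t)-t\zeta'+o(1)}\ge N^{-1+\eta}.
\end{align*}
By independence, $\bP(\max_iZ_i<g-\zeta)\le\exp(-c_NN^\eta)$.
\end{proof}

\subsection{The largest eigenvalue}

For fixed $x>0$, let $M_x=\sum_i\tau_iX_iX_i^*\one_{\{Z_i\le x\}}$.
We use the following consequence of the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp2012}.
If $Q$ is a sum of independent positive semidefinite $N\times N$ matrices of norm at most $L$, then $\bP(\|Q\|\ge u)\le Ne^{-u/L}$ for $u\ge e^2\|\bE Q\|$.
Since $\|\bE M_x\|\le\tau_+c_N$, outside a negligible event we have
\begin{align} \label{eq:chernoff}
 \|M_x\|\le2\tau_+D^x\log N=D^{x+o(1)}.
\end{align}

\begin{proof}[Proof of Theorem \ref{Thm-spectrum}(1)]
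Fix a small $\zeta>0$. By Lemma \ref{lem-max}, outside a negligible event, $M=M_{g+\zeta}$ and
\begin{align*}
 \lambda_{\max}(M)\ge\max_i\tau_iW_i\ge\tau_-D^{g-\zeta}.
\end{align*}
Together with \eqref{eq:chernoff}, this proves the first assertion.

Let $t_*<\infty$, and set
\begin{align*}
 \cL=\{i:g-2\zeta<Z_i\le g+\zeta\},\qquad\Xi=\sum_{i,j\in\cL,\ i\ne j}|X_i^*X_j|^2.
\end{align*}
We separate the Gram matrix of the columns in $\cL$ into its diagonal and off-diagonal parts. On the event $\max_iZ_i\le g+\zeta$, this gives
\begin{align*}
 \lambda_{\max}(M)\le\|M_{g-2\zeta}\|+\max_i\tau_iW_i+\tau_+\Xi^{1/2}.
\end{align*}
In view of \eqref{eq:chernoff}, it suffices to show that $\Xi\le D^{3g/2}$ outside a negligible event, for some $\zeta<g/4$.
By \eqref{eq:count} with $t=t_*$, we have $\bE|\cL|\le N^{2\zeta t_*+o(1)}$.

In case (F), we have $D=N$. Drop the condition $j\in\cL$ and use $\bE X_jX_j^*=I/N$ to get
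\begin{align*}
 \bE\Xi\le c_NN^{g+\zeta}\bE|\cL|\le N^{g+\zeta+2\zeta t_*+o(1)}.
\end{align*}
For small $\zeta$, the claim follows from Markov's inequality.

In case (G), we have $t_*=1$ and $\bE|\y_1^*\y_2|^{12}\le Cn^6$. Hence $\bE|X_1^*X_2|^{12}\le N^{-6+o(1)}$.
By Markov's inequality and a union bound, outside a negligible event, $|X_i^*X_j|\le N^{-1/4}$ for all $i\ne j$, and $|\cL|\le N^{3\zeta}$. Then $\Xi\le N^{6\zeta-1/2}\le1$ for $\zeta\le1/12$.
\end{proof}

\subsection{Moments below the critical order}

\begin{proof}[Proof of Theorem \ref{Thm-spectrum}(2)]
Fix $t\in(0,t_*)$ and consider the integers $1\le p\le tb$. There are $O(k)$ of them, so a union over $p$ of uniformly negligible events is negligible.

\medskip\noindent\textbf{Step 1.} Let $p<b/3$, which occurs only in case (G). Then $h(2p)^k\le h(2b/3)^k=N^{4/9+o(1)}$.
By Proposition \ref{prop-var}, \eqref{eq:scales} and $F_p\ge c_N\tau_-^p$, the variance of $\Tr M^p/(NF_p)$ is at most $N^{-5/9+o(1)}$, uniformly in $p$.
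Its mean tends to one uniformly by Theorem \ref{Thm-growing}(1). Chebyshev's inequality settles this range.

\medskip\noindent\textbf{Step 2.} Let $b/3\le p\le tb$, and put $V_p=\sum_i(\tau_iW_i)^p$, so that $\bE V_p=N\kappa_p$.
Here $k\min\{p/n,1\}\ge\eta\sqrt k$, and $p\le\varepsilon nk$ for large $k$. Proposition \ref{prop-sum} and Theorem \ref{thm-quant} give
\begin{align*}
 0\le\frac{F_p}{\kappa_p}-1\le Ce^{-\eta\sqrt k},\qquad
 \frac{\bE[\Tr M^p-V_p]}{N\kappa_p}\le Ce^{-\eta\sqrt k}.
\end{align*}
For $p=1$ both quantities vanish. By \eqref{eq:diag}, $\Tr M^p-V_p\ge0$, so Markov's inequality applies to this difference. It remains to show that $V_p/\bE V_p\to1$.

The inequality of von Bahr and Esseen \cite{vBE} states that $\bE|\sum_iA_i|^r\le2\sum_i\bE|A_i|^r$ for independent centered $A_i$ and $1\le r\le2$.
The ratio $h(r\theta)/h(\theta)^r$ is nondecreasing in $\theta$ by log-convexity. Hence, by \eqref{eq:scales} and \eqref{eq:mgf},
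\begin{align*}
 \bE\Big|\frac{V_p}{\bE V_p}-1\Big|^r
 \le8\Big(\frac{\tau_+}{\tau_-}\Big)^{rp}m^{1-r}\frac{h(rp)^k}{h(p)^{rk}}
 \le N^{1-r+\psi(rt)-r\psi(t)+o(1)}.
\end{align*}
The function $1-r+\psi(rt)-r\psi(t)$ vanishes at $r=1$, where its derivative is $J(t)-1<0$. It is therefore negative for some $r\in(1,2]$. Markov's inequality completes the proof.
\end{proof}

\subsection{Moments above the critical order}

\begin{proof}[Proof of Theorem \ref{Thm-spectrum}(3)]
Fix $\zeta>0$, and put $L=D^{g+\zeta}$ and $q=\lceil p_*\rceil$.
We apply \eqref{eq:expansion}, \eqref{eq:T} and \eqref{eq:key-simple} in dimension $N$, with a single tensor factor, to the vector $\sqrt NX_1\one_{\{W_1\le L\}}$. Its second moment matrix has norm at most one.
For $1\le j\le q$, we have $\bE[W_1^j\one_{\{W_1\le L\}}]\le L^{q-p_*}\bE W_1^{p_*}$, because $L\ge1$ and $h$ is nondecreasing on $[1,\infty)$.
By \eqref{eq:scales}, \eqref{eq:mgf} and $1+\psi(t_*)=gt_*$,
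\begin{align*}
 \bE\Tr M_{g+\zeta}^q\le N(Cq)^qL^{q-p_*}h(p_*)^k\le L^qN^{-\zeta t_*+o(1)}.
\end{align*}
Thus, outside a negligible event, $\Tr M^q\le L^q$, and all eigenvalues are at most $L$. Together with Lemma \ref{lem-max}, this gives
\begin{align} \label{eq:frozen}
 \tau_-D^{g-\zeta}\le(\Tr M^p)^{1/p}\le D^{g+\zeta}\qquad\text{for all }p\ge q.
\end{align}
The first assertion follows.

Now fix $\rho>1$. The function $f(\theta)=\log(Nh(\theta)^k)-\theta g\log D$ is convex. By \eqref{eq:mgf}, $f(p_*)=o(\log N)$ and $f(\rho p_*)\ge\eta\log N$.
For $p\ge\rho p_*$, convexity yields
\begin{align*}
 f(p)\ge f(p_*)+\frac{p-p_*}{(\rho-1)p_*}\big(f(\rho p_*)-f(p_*)\big).
\end{align*}
The fraction is at least $p/(\rho p_*)\ge1$. Hence $f(p)\ge\eta'p\log D$ for a constant $\eta'>0$, and
\begin{align*}
 NF_p\ge N\kappa_p\ge c_N\tau_-^pD^{p(g+\eta')}.
\end{align*}
Taking $\zeta=\eta'/2$ in \eqref{eq:frozen}, we obtain $\Tr M^p/(NF_p)\le c_N^{-1}(\tau_-D^{\eta'/2})^{-p}$. This tends to zero uniformly over $p\ge\rho p_*$.
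\end{proof}

\end{document}
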